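# Modular Distributed Learning with Top-k Error Feedback Generically Converges to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent avoids strict saddle points from almost every initialization. We ask whether a distributed method keeps this property, without injected noise, when its links use error feedback with the greedy Top-$k$ compressor. We consider analytic costs with Lipschitz gradients whose sum is radially unbounded and has finitely many stationary points, all nondegenerate. On every connected graph, Compressed ADMM-Tracking Gradient with generic constant gains and sufficiently separated timescales converges linearly to a local minimizer, from almost every initial state in a prescribed bounded set. The same conclusion holds for unmodified EF21 with a small step, for almost every smooth problem with Lipschitz gradients and a radially unbounded sum. The proof shows that, in the absence of an arithmetic resonance, Top-$k$ locks into a periodic schedule. A planar example shows that a resonance can trap EF21 at a saddle for all small steps.

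## I. Introduction

Training a model over a network of $N$ agents amounts to solving
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\sum_{i=1}^N f_i(x),\tag{1}$$
where only agent $i$ knows the nonconvex loss $f_i$. When $n$ is large, a standard way to save bandwidth is to send only the $k$ most outdated entries of each message. This is error feedback with the Top-$k$ compressor. This paper studies *which stationary points of (1) such a method selects*.

First-order guarantees for error feedback are well developed, both with a server [3] and over graphs [4], [5]. Carnevale and Bastianello [1] attach error feedback, as a separate module, to ADMM-Tracking Gradient [2]. Through timescale separation, they prove almost sure convergence to the stationary set for unbiased contractive compressors. That set contains the saddle points. Moreover, the Top-1 compressor used in their experiments is biased, so their theorem does not cover it.

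Without compression, a random initialization suffices to avoid strict saddles, in centralized [6], [7] and distributed [8] methods. With compression, the guarantees we know rely on noise. The methods in [9], [10] add Gaussian perturbations and reach approximate second-order stationary points, and [11] uses the error of a randomized quantizer as the perturbation.

The stable-manifold arguments of [6]–[8] do not apply to Top-$k$ error feedback, which is neither continuous nor invertible. Timescale separation alone does not settle the question either, because an arbitrarily small state-dependent error can hold a trajectory next to a stable manifold.

Our main contribution is a noise-free saddle-avoidance theorem for modular schemes with Top-$k$ error feedback (Theorem 3). To our knowledge, it is the first such result. It requires a small step, a gradient-like uncompressed system with real simple spectrum at its equilibria, and nonresonance and nonconstancy conditions on the messages. We verify these conditions in two cases.

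- For the algorithm of [1], they can be enforced by drawing constant gains once and separating the timescales. This works on every connected graph and for every analytic nondegenerate problem in the class of Section II (Theorem 1). The design of [1] matters here, since its auxiliary variables may be initialized freely, and hence at random.
- For unmodified EF21 [3], they hold for almost every smooth problem satisfying Assumption 1 (Theorem 2).

The proof rests on a counting argument. For a fixed transmission schedule with short delays, the initial states leading to a saddle form a null set. There are uncountably many schedules, but we show that Top-$k$ generates only eventually periodic ones, and these are countable.

Several ingredients have classical relatives. Periodicity of switched servers was studied in [12], and the treatment of short delays follows the idea behind slow manifolds of delay equations [13]. The cone argument is the usual one from stable-manifold theory. The genericity argument for EF21 is in the spirit of [14], with "almost every" meant in the sense of prevalence [15].

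*Notation:* $\operatorname{col}$ stacks vectors, $1_n$ is the vector of $n$ ones, and $F'$ is the Jacobian of $F$. "Null" and "almost every" refer to Lebesgue measure. The operator $\operatorname{Top}_k$, with $k\ge1$, keeps $k$ entries of largest modulus and zeroes the others. Ties are broken arbitrarily, and $k$ may differ between links. A real matrix is *split* if its eigenvalues are real, distinct and nonzero.

## II. Problem Description and Preliminaries

### A. Problem Setup

The agents communicate over a connected undirected graph with at least two nodes. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$.

**Assumption 1.** The function $f$ is radially unbounded, and every $\nabla f_i$ is Lipschitz continuous. □

**Assumption 2.** Every $f_i$ is real analytic. The function $f$ has finitely many stationary points, and $\nabla^2f$ is nonsingular at each of them. □

### B. Error-Feedback Methods

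In Compressed ADMM-Tracking Gradient [1], agent $i$ stores $x_i\in\mathbb R^n$ and, for each $j\in\mathcal N_i$, a vector $z_{ij}\in\mathbb R^{2n}$. It forms
$$\begin{bmatrix}y_i\\ s_i\end{bmatrix}=\frac1{1+\rho d_i}\Big(\begin{bmatrix}x_i\\ \nabla f_i(x_i)\end{bmatrix}+\sum_{j\in\mathcal N_i}z_{ij}\Big),\qquad M_{ij}=-z_{ij}+2\rho\begin{bmatrix}y_i\\ s_i\end{bmatrix}.\tag{2}$$
Here $y_i$ and $s_i$ estimate the average iterate and the average gradient. Agents $i$ and $j$ both keep a copy $m_{ij}$ of the message $M_{ij}$ and update it with compressed corrections.

With a server in place of the consensus layer, the same module gives EF21 [3]:
$$x^{t+1}=x^t-\gamma\sum_{i=1}^N m_i^t,\qquad m_i^{t+1}=m_i^t+\operatorname{Top}_k\big(\nabla f_i(x^{t+1})-m_i^t\big),\tag{3}$$
with $m_i^0=\nabla f_i(x^0)$.

## III. Detuned Compressed ADMM-Tracking Gradient

We give each state entry its own constant gain. Let $\Theta_i\in\mathbb R^{n\times n}$ and $D_{ij}\in\mathbb R^{2n\times2n}$ be positive diagonal matrices, called the *gains*. Fix a positive semidefinite $R\in\mathbb R^{n\times n}$ and set $\Gamma_i:=(\Theta_i+R)^{-1}$.

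**Algorithm 1.** Choose $x_i^0$ and $z_{ij}^0$ freely and set $m_{ij}^0=M_{ij}^0$. For $t=0,1,\dots$, evaluate (2) and update
$$\begin{aligned}
x_i^{t+1}&=x_i^t+\gamma\Gamma_i(y_i^t-x_i^t-\delta s_i^t),\\
z_{ij}^{t+1}&=z_{ij}^t+\alpha D_{ij}(m_{ji}^t-z_{ij}^t),\\
m_{ij}^{t+1}&=m_{ij}^t+\operatorname{Top}_k(M_{ij}^t-m_{ij}^t).
\end{aligned}$$

Only the Top-$k$ corrections are transmitted. The initial copies can be delivered beforehand in $\lceil 2n/k\rceil$ such packets. With $\Gamma_i=I$ and $D_{ij}=I$, the updates are those of [1].

**Assumption 3.** At each stationary point $x^\star$, the following graph on $\{1,\dots,n\}$ is connected: $c$ and $c'$ are adjacent if the $(c,c')$ entry of $R$, or of some $\nabla^2f_i(x^\star)$, is nonzero. □

This does not restrict the problem, since $R=1_n1_n^\top/n$ always satisfies it. If the Hessians already couple the coordinates, one can take $R=0$.

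**Theorem 1.** Let Assumptions 1–3 hold. Choose, in this order, the gains and the positive numbers $\rho$, $\delta$, $\varepsilon$. Each choice must avoid a null set, and each of the three numbers must lie below a positive threshold. These sets and thresholds depend only on the problem, on $R$, and on the earlier choices.

Then, for every bounded set $\mathcal B$, there is $\bar\alpha>0$ such that, for all $\alpha\in(0,\bar\alpha)$ and $\gamma=\varepsilon\alpha$, Algorithm 1 has the following properties.

1. From every $(x^0,z^0)\in\mathcal B$, all the $x_i^t$ converge linearly to a common stationary point $x^\star$ of $f$.
2. Unless the initial state is an equilibrium, the transmitted index sets are eventually periodic.
3. For almost every $(x^0,z^0)\in\mathcal B$, the point $x^\star$ is a strict local minimizer of $f$. □

For EF21 the relevant condition is explicit. Call a stationary point $x^\star$ *nonresonant* if $\nabla^2f(x^\star)$ is split and, for each of its eigenvectors $v$ and each $i$, the entries of $\nabla^2f_i(x^\star)v$ are nonzero with pairwise irrational ratios.

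**Theorem 2.** Let Assumption 1 hold, and consider either of the following cases.

- (a) The $f_i$ are analytic and every stationary point is nonresonant.
- (b) The $f_i$ are $C^\infty$ and are replaced by $f_i+p_ie^{-\|x\|^2}$, where $(p_1,\dots,p_N)$ lies outside a null set in the space of tuples of polynomials of degree at most $n+2$.

Then, for every bounded $\mathcal B\subset\mathbb R^n$, there is $\bar\gamma>0$ such that the three conclusions of Theorem 1 hold for (3), with $x^0\in\mathcal B$, for all $\gamma\in(0,\bar\gamma)$. □

**Remark 1.** The gains may be drawn arbitrarily close to the identity, and no randomness is used once the iteration starts. The thresholds are not explicit, and Section V shows that $\bar\gamma$ must shrink near certain resonances. We do not prove Theorem 1 for gains exactly equal to the identity. □

## IV. Algorithm Analysis

Section IV-A states a general theorem that covers both methods. Sections IV-B to IV-D prove it, and Sections IV-E and IV-F verify its hypotheses. The lemmas are proved in the Appendix.

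### A. Interpretation as a Two-Time-Scale System

Consider a slow state $\xi\in\mathbb R^q$ and a fast state $\mu\in\mathbb R^p$ that tracks a message $M(\xi)$:
$$\begin{aligned}
\xi^{t+1}&=\xi^t+h\big[F(\xi^t)+B(\mu^{t-\iota}-M(\xi^t))\big],\\
\mu^{t+1}&=\mu^t+\mathcal C(M(\xi^{t+1})-\mu^t),\qquad \mu^{-1}=\mu^0=M(\xi^0).
\end{aligned}\tag{4}$$
The maps $F$ and $M$ are $C^1$ and $L$-Lipschitz, $B$ is a matrix, and $\iota\in\{0,1\}$. The compressor $\mathcal C$ applies a Top-$k$ operator to each block of a partition of $\{1,\dots,p\}$. The *reduced system* is $\dot\xi=F(\xi)$.

The first assumption allows a subspace $\mathcal S$ of neutral directions, which ADMM has on graphs with cycles.

**Assumption 4.** There is a decomposition $\mathbb R^q=\mathcal W\oplus\mathcal S$, with $\mathcal W\ne\{0\}$, such that $F$ takes values in $\mathcal W$. There is a $C^2$ function $V$, radially unbounded on $\mathcal W$, with
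$$\nabla V^\top F\le-c_1\|F\|^2,\qquad\|\nabla V\|\le c_2\|F\|$$
for some $c_1,c_2>0$. The maps $F$, $M'$ and $V$ are invariant under translations in $\mathcal S$. □

**Assumption 5.** At each equilibrium $\xi^\star$:

- (a) the restriction $J$ of $F'(\xi^\star)$ to $\mathcal W$ is split;
- (b) for each eigenvector $v$ of $J$, the entries of $M'(\xi^\star)v$ are nonzero, and any two in the same block have an irrational ratio. □

**Assumption 6.** Either $F$ and $M$ are analytic, or no entry of $M$ is constant along a nonconstant arc of the reduced system. □

**Theorem 3.** Let Assumptions 4–6 hold. For every bounded $\mathcal B$ there is $\bar h>0$ such that the following holds for all $h\in(0,\bar h)$. Every trajectory of (4) with $\xi^0\in\mathcal B$ converges linearly to an equilibrium. If $F(\xi^0)\neq0$, the index sets selected by $\mathcal C$ are eventually periodic. For almost every $\xi^0\in\mathcal B$, all eigenvalues of $J$ at the limit are negative. □

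Fix a sublevel set $K$ of $V$ that contains $\mathcal B$. The compact set $K\cap\mathcal W$ contains finitely many equilibria, by Assumption 5(a). Write
$$F^t:=F(\xi^t),\qquad E^t:=\|M(\xi^t)-\mu^t\|.$$
Lemmas 1–4 concern trajectories with $\xi^0\in K$ and $F^0\ne0$. Their thresholds on $h$, and the constants in $O(\cdot)$, are uniform over these trajectories.

### B. Reduced System

The compression error is small relative to the current velocity.

**Lemma 1.** There is $C_0$ such that, for small $h$ and all $t$,
$$E^t\le C_0h\|F^t\|,\qquad \xi^{t+1}-\xi^t=hF^t+O(h^2\|F^t\|),\qquad \|F^{t+1}-F^t\|\le2Lh\|F^t\|.\tag{5}$$
Moreover, $\xi^t\in K$, $F^t\ne0$, and $\xi^t$ converges modulo $\mathcal S$ to an equilibrium $\xi^\star$. □

The velocity then settles near a single eigenvector.

**Lemma 2.** Let $\eta>0$. For small $h$, each trajectory has a unit eigenvector $v$ of $J$ at $\xi^\star$, with eigenvalue $\lambda<0$, such that
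$$\big\|F^t/\|F^t\|-v\big\|\le\eta\quad\text{for all large }t.$$
The sequence $\xi^t$ converges linearly, with asymptotic factor at most $1+h\lambda+O(h^2)$. □

### C. Boundary Layer System

A *schedule* is the sequence of index sets selected by $\mathcal C$. The *age* $a_l^t$ is the time since entry $l$ was last selected, where time $0$ counts as a selection. A selected entry is refreshed exactly, so
$$\mu_l^t=M_l\big(\xi^{t-a_l^t}\big).\tag{6}$$
The fast dynamics is therefore described by the ages. The next lemma controls them along the whole trajectory.

**Lemma 3.** Let $\tau\in(0,1]$. For small $h$, we have $a_l^t\le\tau/h$ for all $l$ and $t$. □

In the final approach, the ages evolve autonomously.

**Lemma 4.** For small $h$, the schedule of every trajectory is eventually periodic. □

### D. Proof of Theorem 3

Fix a schedule in advance. The first line of (4), together with (6) and $\mu^{-1}=\mu^0$, defines a *frozen iteration* for every $\xi^0\in\mathbb R^q$.

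**Lemma 5.** Let $J$ have a positive eigenvalue at $\xi^\star$. There is $\tau\in(0,1]$ such that, for all $h\le\tau$ and every schedule with ages at most $\tau/h$, the initial states whose frozen iterates converge to a point of $\xi^\star+\mathcal S$ form a null set. □

Take the smallest such $\tau$ over the finitely many unstable equilibria in $K\cap\mathcal W$. Then take $\bar h\le\tau$ small enough for Lemmas 1–4. These lemmas give linear convergence and eventual periodicity.

Suppose that a nonconstant trajectory converges to an unstable equilibrium. It coincides with the frozen iteration of its own schedule. This schedule has ages at most $\tau/h$ by Lemma 3 and is eventually periodic by Lemma 4. There are countably many eventually periodic schedules, so Lemma 5 places $\xi^0$ in a countable union of null sets. The equilibria in $K$ also form a null set. ∎

### E. Proof of Theorem 1

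Let $P$ swap $z_{ij}$ with $z_{ji}$, and define
$$A:=\operatorname{blkdiag}(1_{d_i}\otimes I_{2n}),\qquad \mathcal H:=\operatorname{blkdiag}\Big(\frac{I_{2n}}{1+\rho d_i}\Big),\qquad \psi(x):=\operatorname{col}(x_i,\nabla f_i(x_i))_i.$$
Let $\Gamma$ and $D$ be the block-diagonal matrices of the $\Gamma_i$ and $D_{ij}$. For $\xi=\operatorname{col}(x,z)$, set
$$M(\xi):=-z+2\rho A\mathcal H(A^\top z+\psi(x)),\qquad \Phi(\xi):=\operatorname{col}\big(y-x-\delta s,\;PM(\xi)-z\big).$$
Algorithm 1 is then (4) with one block per directed edge and
$$h=\alpha,\quad \iota=1,\quad \mu^t=m^{t+1},\quad F=\mathcal D\Phi,\quad \mathcal D=\operatorname{blkdiag}(\varepsilon\Gamma,D),\quad B=\operatorname{col}(0,DP).$$
The maps $F$ and $M$ are Lipschitz and analytic, so Assumption 6 holds.

Put
$$\mathcal S_z:=\{z:Pz=-z,\ A^\top z=0\},\qquad \mathcal S:=\{0\}\times\mathcal S_z,\qquad \mathcal W:=\mathcal D\mathcal S^\perp.$$
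Direct substitution shows that $\Phi$ is orthogonal to $\mathcal S$, and that $\Phi$ and $M'$ are invariant under $\mathcal S$. Since $\mathcal D$ is positive definite, $\mathcal W$ is a complement of $\mathcal S$.

**Lemma 6.** For almost all gains, Assumptions 4 and 5(a) hold when $\rho$, then $\delta$, then $\varepsilon$ are small enough. □

**Lemma 7.** Fix $\rho\in(0,1/2)$ and $\delta,\varepsilon>0$. The gains for which Assumption 5(a) holds and Assumption 5(b) fails form a null set. □

The parameter tuples for which 5(a) holds and 5(b) fails form a countable union of semialgebraic sets. For $\rho<1/2$, Lemma 7 and Fubini's theorem show that they are avoided by excluding a null set at each successive choice. Theorem 3 therefore applies.

The proof of Lemma 6 also shows that the equilibria have $x=1_N\otimes x^\star$ with $\nabla f(x^\star)=0$, and that $J$ has only negative eigenvalues exactly when $\nabla^2f(x^\star)\succ0$. ∎

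### F. Proof of Theorem 2

Iteration (3) is (4) with $h=\gamma$, $\iota=0$, $F=-\nabla f$, $M=\operatorname{col}(\nabla f_i)_i$ and $B=-[I\ \cdots\ I]$. Assumption 4 holds with $V=f$ and $\mathcal S=\{0\}$, and Assumption 5 is nonresonance. This proves case (a).

In case (b), the perturbations preserve Assumption 1. At each $x$, the tuple $\mathbf p=(p_i)_i$ is in affine bijection with the derivatives of orders $0,\dots,n+2$ of the perturbed costs. Hence $x$ and these derivatives are smooth coordinates on the space of pairs $(x,\mathbf p)$.

*Assumption 5.* Almost every tuple $(G_i)_i$ of symmetric matrices is nonresonant. To see this, draw the $G_i$ independently from the Gaussian orthogonal ensemble. Almost surely, $\sum_iG_i$ is split and each $G_i$ is nonsingular. For an eigenvector $v$ of the sum, taken with a random sign, orthogonal invariance makes the direction of $G_iv$ uniform on the sphere.

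The pairs $(x,\mathbf p)$ with $\nabla f(x)=0$ form a manifold of the same dimension as the space of $\mathbf p$, and the local Hessians are free coordinates on it. Its resonant subset is therefore null, and so is the projection of that subset onto $\mathbf p$.

*Assumption 6.* If $\partial_jf_i$ is constant along an arc through a nonstationary point $x$, its Lie derivatives along $F$ of orders $r=1,\dots,n+1$ vanish at $x$. The $r$-th one equals
$$\nabla^{r+1}f_i(x)[e_j,F(x),\dots,F(x)]+\text{terms in derivatives of order at most }r.$$
Since $F(x)\neq0$, these $n+1$ equations are triangular and independent. They define a manifold of codimension $n+1$ in $(x,\mathbf p)$, whose projection onto $\mathbf p$ is null. Theorem 3 applies outside the union of these null sets. ∎

## V. A Resonant Example

We show that the irrationality condition cannot be dropped. Let $N=n=2$, $k=1$, and
$$G_1=\begin{bmatrix}4&1\\1&300\end{bmatrix},\qquad G_2=\begin{bmatrix}-3/2&-1\\-1&-310\end{bmatrix},\qquad G_1+G_2=\begin{bmatrix}5/2&0\\0&-10\end{bmatrix}.$$
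These Hessians meet every requirement of nonresonance except irrationality.

**Proposition 1.** There is $\gamma_0>0$ with the following property. Let $\gamma\in(0,\gamma_0)$, and let $f_1,f_2$ be $C^2$ with $\nabla f(0)=0$ and $\|\nabla^2f_i(0)-G_i\|<\gamma^2$. Then (3) converges to the strict saddle $0$ from a nonempty open set of initial points. □

*Proof.* Work in a ball around $0$ on which the Hessian bounds hold. Write $x=(s,u)$, $\omega:=5\gamma s/2$ and $Y:=10u/\omega-1$. Start with small $s^0>0$ and $|Y^0|<1/20$.

As long as $|Y|\le1/10$, induction gives $\Delta x=(-\omega,0)+O(\gamma\omega)$ and the following patterns.

- Agent 2 has gradient increments close to $\omega(3/2,1)$, so it alternates between its entries.
- Agent 1 has increments close to $-\omega(4,1)$, so it sends its second entry every four or five steps.

Let $a$ and $a'$ be the ages of the second entries of agents 1 and 2. Then
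$$\Delta u=\gamma\omega\,[Y+1-a+a'+O(\gamma)],\qquad \Delta Y=\gamma\,[12.5(Y+1)-10(a-a')+O(\gamma)].\tag{7}$$

Suppose that $a^t=0$. The next four increments of $u$ sum to $\gamma\omega^t(4Y^t+O(\gamma))$. For $j=0,\dots,3$,
$$\Delta s^{t+j}=-\omega^t+\gamma\omega^t\big(5j/2+\sigma_j+O(\gamma)\big),$$
where $|\sigma_j|\le4$ accounts for the stale first entries. At the fourth step, both residual entries of agent 1 are negative, and their difference is
$$r_2-r_1=\gamma\omega^t\big(1200Y^t+b+O(\gamma)\big),\qquad|b|\le50.$$
The cycle therefore has length four if $Y^t\le-1/20$ and length five if $Y^t\ge1/20$.

Suppose that $|Y|$ first exceeds $1/10$ at time $T$, with $Y^T>0$. Since $\Delta Y=O(\gamma)$, we have $Y\ge1/20$ during the preceding 30 steps. Over the last 20 steps, $a$ then sums to 40 and $a'$ sums to 10. By (7),
$$Y^T-Y^{T-20}\le-25\gamma+O(\gamma^2)<0,$$
a contradiction. If $Y^T<0$, then $a$ sums to 30 and $Y^T-Y^{T-20}\ge25\gamma-O(\gamma^2)$, again a contradiction.

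Thus $|Y|\le1/10$ forever. Hence $s$ decays geometrically, $u=O(\gamma s)$, and the iterates stay in the ball and converge to $0$. ∎

With $\nabla^2f_i(0)=G_i$, the saddle attracts an open set for every small step. The proposition also covers nonresonant Hessians within $\gamma^2$ of the $G_i$, so $\bar\gamma$ must depend on the distance from resonance.

## VI. Conclusions

For small steps and under Assumptions 4–6, Top-$k$ error feedback settles into a periodic schedule and inherits saddle avoidance from the uncompressed system. For analytic nondegenerate problems, generic constant gains and timescale separation enforce these conditions in Compressed ADMM-Tracking Gradient on any connected graph. Degenerate stationary points, oscillatory modes and explicit step bounds are not covered.

## Appendix

### A. Proof of Lemma 1

We have $\|r-\mathcal C(r)\|\le\theta\|r\|$ with $\theta=\sqrt{1-1/p}$. Choose $C_0$ with $\theta(C_0+2L)<C_0$, and set $C_1:=2\|B\|(C_0+2L)$. We prove by induction that
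$$E^t\le C_0h\|F^t\|,\qquad\|\xi^{t+1}-\xi^t-hF^t\|\le C_1h^2\|F^t\|.$$
Both left-hand sides vanish at $t=0$.

If the bounds hold at $t$ and $C_1h\le1$, then $\|\xi^{t+1}-\xi^t\|\le2h\|F^t\|$. This gives the last bound in (5), and hence $\|F^{t+1}\|\ge(1-2Lh)\|F^t\|>0$. The residual $r:=M(\xi^{t+1})-\mu^t$ satisfies
$$\|r\|\le(C_0+2L)h\|F^t\|.$$
Now $E^{t+1}\le\theta\|r\|$, and $\|\mu^{t+1-\iota}-M(\xi^{t+1})\|\le\|r\|$ for either value of $\iota$. For small $h$, both bounds follow at $t+1$.

The Hessian of $V$ is bounded within unit distance of $K$. Assumption 4 and (5) then give
$$V(\xi^{t+1})\le V(\xi^t)-\tfrac12c_1h\|F^t\|^2.$$
Hence $\xi^t\in K$ and $F^t\to0$. Modulo $\mathcal S$, the sequence is bounded, its increments vanish, and its limit points lie in a finite set. It therefore converges modulo $\mathcal S$. ∎

### B. Proof of Lemma 2

For large $t$, Lemma 1 gives
$$F^{t+1}=(I+hJ)F^t+O(h^2\|F^t\|).$$
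Use coordinates on $\mathcal W$ in which $J=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1>\dots>\lambda_r$. Let $U_j$ be the norm of the first $j$ coordinates of $F^t$, and $Z_j$ the norm of the others. For $j<r$, their values at the next step satisfy
$$U_j^+\ge(1+h\lambda_j)U_j-Ch^2(U_j+Z_j),\qquad Z_j^+\le(1+h\lambda_{j+1})Z_j+Ch^2(U_j+Z_j).$$

Fix a small $\kappa>0$. The resulting lower bound on $U_j^+/Z_j^+$ is an increasing function of $U_j/Z_j$. For small $h$ and $U_j/Z_j\in[\kappa,1/\kappa]$, this bound is at least $(1+h(\lambda_j-\lambda_{j+1})/2)\,U_j/Z_j$. Consequently, either $U_j<\kappa Z_j$ for all large $t$, or $Z_j\le\kappa U_j$ for all large $t$.

Take the least $j$ for which the second alternative holds. It exists because $Z_r=0$. All coordinates other than the $j$-th are then $O(\kappa\|F^t\|)$. The $j$-th coordinate is multiplied at each step by $1+h\lambda_j+O(h^2)$, so it keeps its sign. This proves alignment when $\kappa$ is small relative to $\eta$.

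Since $F^t\to0$ and $\lambda_j\neq0$, we have $\lambda_j<0$. Summing the increments in (5) gives linear convergence. ∎

### C. Proof of Lemma 3

Let $\varphi_s$ be the flow of the reduced system, and define
$$\operatorname{osc}_l(\xi):=\max_{0\le s\le\tau}|M_l(\varphi_s(\xi))-M_l(\xi)|.$$
We claim that there is $c>0$ such that
$$\operatorname{osc}_l(\xi)\ge c\|F(\xi)\|\qquad\text{on }K.\tag{8}$$
Both sides are invariant under $\mathcal S$. If (8) fails, there are nonequilibrium points $\xi_\nu\to\bar\xi$ in $K\cap\mathcal W$ along which $\operatorname{osc}_l/\|F\|\to0$.

Suppose first that $\bar\xi$ is an equilibrium. Along a subsequence, $(\xi_\nu-\bar\xi)/\|\xi_\nu-\bar\xi\|$ tends to a unit vector $u\in\mathcal W$. Linearization gives
$$M_l'(\bar\xi)(e^{sJ}-I)u=0\qquad\text{for }s\in[0,\tau].$$
Expand $u$ in eigenvectors of $J$. The functions $e^{s\lambda_j}-1$ are linearly independent, and $M_l'(\bar\xi)$ vanishes on no eigenvector. Hence $u=0$, a contradiction.

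If $\bar\xi$ is not an equilibrium, then $\operatorname{osc}_l(\bar\xi)=0$. The second alternative of Assumption 6 forbids this directly. In the analytic case, $M_l$ is constant along the whole forward orbit of $\bar\xi$. By Assumption 4, this orbit converges to an equilibrium, and by uniqueness it never reaches it. Its points give a sequence of the kind just excluded. This proves (8).

By (5), the linear interpolation of the iterates from time $t$ solves the reduced system with defect $O(h\|F^t\|)$ over $\lceil\tau/h\rceil$ steps. Gronwall's inequality gives
$$\|\xi^{t+\lfloor s/h\rfloor}-\varphi_s(\xi^t)\|=O(h\|F^t\|),\qquad 0\le s\le\tau.$$
If $\mu_l$ were constant over these steps, the bound on $E$ in (5) would imply $\operatorname{osc}_l(\xi^t)=O(h\|F^t\|)$. For small $h$, this contradicts (8). ∎

### D. Proof of Lemma 4

Consider the finitely many vectors $w=M'(\xi^\star)v$, where $\xi^\star\in K\cap\mathcal W$ is an equilibrium and $v$ is a unit eigenvector of its $J$. Let $w_{\min}>0$ be the smallest modulus of their entries, and fix an integer $\bar a>12C_0/w_{\min}$.

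By Assumption 5(b), there is $\beta>0$ such that
$$\big|\,b|w_l|-b'|w_{l'}|\,\big|\ge\beta\tag{9}$$
for all these $w$, all distinct $l,l'$ in a common block, and all $b,b'\in\{1,\dots,\bar a\}$. Neither $\bar a$ nor $\beta$ depends on $h$ or $\eta$.

By Lemmas 1 and 2, each trajectory has one such $w$ with
$$M(\xi^{t+1})-M(\xi^t)=h\|F^t\|\big(w+O(\eta+h)\big)\quad\text{for large }t.\tag{10}$$
Over $\bar a$ steps, $\|F^t\|$ changes by a factor $1+O(h)$. For small $\eta$ and $h$, the entry $M_l$ therefore moves by at least $\bar ah\|F^t\|w_{\min}/4$ in these steps. If $l$ were not selected in any of them, it could move by at most
$$E^t+E^{t+\bar a}\le3C_0h\|F^t\|.$$
Thus all ages are eventually smaller than $\bar a$.

By (6) and (10), the compressor input then satisfies
$$|M_l(\xi^{t+1})-\mu_l^t|=h\|F^t\|\big((a_l^t+1)|w_l|+O(\eta+h)\big).$$
Choose $\eta$, and then the threshold on $h$, so that the error term is smaller than $\beta/2$. By (9), each block selects exactly the indices with the largest values of $(a_l^t+1)|w_l|$. The age vector thus eventually evolves under a fixed map on a finite set. It is eventually periodic, and so is the schedule. ∎

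### E. Proof of Lemma 5

Let $d^t$ be the difference of two frozen trajectories. All delays, including $\iota$, are at most $2\tau/h$. With $L_0:=L+\|B\|L(1+\sqrt p)$ and the window $I_t:=\{s\ge0:t-2\tau/h\le s\le t\}$,
$$\|d^{t+1}-d^t\|\le hL_0\max_{s\in I_t}\|d^s\|.$$
Take $\tau$ with $e^{8L_0\tau}\le2$. We claim that
$$\|d^{t+1}-d^t\|\le2hL_0\|d^t\|.\tag{11}$$
If (11) holds before time $t$, then for $s\in I_t$,
$$\|d^s\|\le(1-2hL_0)^{-(t-s)}\|d^t\|\le2\|d^t\|,$$
which proves (11) at time $t$.

This has two consequences. First, $\|d^t\|\ge(1-2hL_0)^t\|d^0\|$, so $\xi^0$ is a Lipschitz function of $\xi^t$. Second, $\|d^s-d^t\|\le8L_0\tau\|d^t\|$ for $s\in I_t$.

Take a convex tube around $\xi^\star+\mathcal S$ on which $F'$ and $M'$ are within $\tau$ of their values at $\xi^\star$. If both trajectories lie in the tube throughout $I_t$, then
$$d^{t+1}=(I+hF'(\xi^\star))d^t+O(h\tau\|d^t\|),\tag{12}$$
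with a constant independent of $h$, $\tau$ and the schedule.

The matrix $F'(\xi^\star)$ is diagonalizable, with eigenvalue zero on $\mathcal S$. In eigencoordinates, let $d_+$ be the component of $d$ along the positive eigenvalues and $d_-$ the rest. Let $\sigma$ be the smallest positive eigenvalue. For small $\tau$, if $\|d_+^t\|\ge\|d_-^t\|$, then (12) gives
$$\|d_+^{t+1}\|\ge(1+2h\sigma/3)\|d_+^t\|,\qquad\|d_-^{t+1}\|\le(1+h\sigma/3)\|d_+^t\|.$$
A nonzero difference in this cone therefore stays in it and grows geometrically while (12) applies.

Let $X_T$ be the set of initial states whose frozen trajectories converge to a point of $\xi^\star+\mathcal S$ and stay in the tube from the start of $I_T$ onward. The difference of two such trajectories is bounded, so $\|d_+^T\|\le\|d_-^T\|$. Their states at time $T$ thus lie on a Lipschitz graph over a subset of a proper subspace, which is a null set. The set $X_T$ is a Lipschitz image of these states and is null as well. Take the union over $T$. ∎

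### F. Proof of Lemma 6

We use two facts from matrix perturbation theory.

*Fact 1.* If $A_1$ and $A_2$ are split, then for small $\epsilon>0$ so is
$$\begin{bmatrix}\epsilon A_1+O(\epsilon^2)&O(\epsilon)\\O(\epsilon)&A_2+O(\epsilon)\end{bmatrix},$$
and its eigenvalues have the signs of those of $A_1$ and $A_2$.

Indeed, a Schur complement shows that the eigenvalues are $\epsilon(\lambda_j(A_1)+o(1))$ and $\lambda_j(A_2)+o(1)$. Simple real roots remain real under small real perturbations.

*Fact 2.* Let $X$ be symmetric and $R_0\succeq0$. For almost every positive diagonal $\Theta$, the nonzero eigenvalues of $(\Theta+R_0)^{-1}X$ are real and distinct.

They are real, with the signs of those of $X$, by symmetry and congruence. Choose $\Theta$ that maximizes the number of distinct nonzero eigenvalues. If some $\lambda\ne0$ were multiple, pick a coordinate $c$ that does not vanish on its eigenspace and increase $\Theta_{cc}$. The first-order perturbation on that eigenspace is the rank-one form $-\lambda v_c^2$, so $\lambda$ splits, contradicting maximality. The discriminant of the nonzero eigenvalues is thus a nonzero rational function of $\Theta$, which proves the fact.

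*The ADMM layer.* The $z$-dynamics is
$$\dot z=-DQz+2\rho DPA\mathcal H\psi(x),\qquad Q:=I+P-2\rho PA\mathcal HA^\top.$$
At $\rho=0$, the matrix $DQ$ is diagonalizable. Its nonzero eigenvalues are the diagonal entries of the matrices $D_{ij}+D_{ji}$, one matrix per edge, and these are generically distinct. Its kernel is $\{z:Pz=-z\}$.

Let the columns of $Z$ be the basis $e_{ij,c}-e_{ji,c}$ of this kernel. The term of order $\rho$, projected onto the kernel along the range, is
$$2\rho\,(Z^\top D^{-1}Z)^{-1}Z^\top AA^\top Z.$$
Its kernel corresponds to $\mathcal S_z$, and $Z^\top D^{-1}Z$ is diagonal with independently adjustable entries. Apply Facts 2 and 1 modulo $\mathcal S_z$. For almost every $D$ and small $\rho$, the matrix $DQ$ is split with positive eigenvalues on $\mathcal W_z:=D\mathcal S_z^\perp$.

Hence the $z$-dynamics has a unique equilibrium $z^{\rm eq}(x)\in\mathcal W_z$, which is linear in $\psi(x)$. There,
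$$z_{ij}+z_{ji}=2\rho\operatorname{col}(y_i,s_i)=2\rho\operatorname{col}(y_j,s_j)$$
on each edge. Multiplying the first equation of (2) by $1+\rho d_i$ and summing over $i$ shows that the common value of $\operatorname{col}(y_i,s_i)$ is the average of the vectors $\operatorname{col}(x_j,\nabla f_j(x_j))$.

*The Lyapunov function.* Let $\zeta$ be the projection of $z-z^{\rm eq}(x)$ onto $\mathcal W_z$ along $\mathcal S_z$. Let $\Pi:=(1_N1_N^\top/N)\otimes I_n$ and $G(x):=\operatorname{col}(\nabla f_i(x_i))_i$. The reduced system becomes
$$\dot x=\varepsilon\Gamma\big[-(I-\Pi)x-\delta\Pi G(x)+O(\|\zeta\|)\big],\qquad \dot\zeta=-DQ\zeta-(z^{\rm eq})'(x)\dot x,\tag{13}$$
where the $O(\|\zeta\|)$ term is linear in $\zeta$. Define
$$\bar\Theta:=\sum_i\Gamma_i^{-1},\qquad\chi:=\bar\Theta^{-1}\sum_i\Gamma_i^{-1}x_i,\qquad x_\perp:=x-1_N\otimes\chi.$$
Write $a=\|\nabla f(\chi)\|$, $b=\|x_\perp\|$ and $e=\|\zeta\|$. Then
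$$\dot\chi=\varepsilon\big[-\delta\bar\Theta^{-1}\nabla f(\chi)+O(\delta b+e)\big].$$
Moreover, $(1_N\otimes I_n)^\top\Gamma^{-1}x_\perp=0$, and $I-\Pi$ is positive definite on the subspace of such vectors.

Let $U$ be a quadratic Lyapunov function for $-DQ$ on $\mathcal W_z$, and set
$$V:=f(\chi)+x_\perp^\top\Gamma^{-1}x_\perp+U(\zeta).$$
This function is analytic, invariant under $\mathcal S$, and radially unbounded on $\mathcal W$. By (13),
$$\dot V\le-c\varepsilon(\delta a^2+b^2)-ce^2+C\varepsilon\delta(ab+b^2)+C\varepsilon e(a+b+e),$$
with $c,C>0$ independent of $\delta,\varepsilon\in(0,1]$. For small $\delta$, and then small $\varepsilon$, Young's inequality gives $\dot V\le-c'(a+b+e)^2$ for some $c'>0$.

Both $\|F\|$ and $\|\nabla V\|$ are $O(a+b+e)$. Since $|\dot V|\le\|\nabla V\|\|F\|$, we also have $a+b+e=O(\|F\|)$. This proves Assumption 4. It also shows that the equilibria are exactly the points with $a=b=e=0$.

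*The spectrum.* At a stationary point $x^\star$, the Jacobian of the first equation of (13) with respect to $x$ is $\varepsilon J_x$, where
$$J_x=-\Gamma(I-\Pi)-\delta\,\Gamma\Pi\operatorname{blkdiag}(\nabla^2f_i(x^\star)).$$
In the coordinates $(\chi,x_\perp)$, this matrix has the form in Fact 1 with parameter $\delta$. Here $A_1=-\bar\Theta^{-1}\nabla^2f(x^\star)$, and $A_2$ is $-\Gamma(I-\Pi)$ restricted to its range. By Fact 2, both are split for almost all gains, and $A_2$ has negative eigenvalues. Thus $J_x$ is split for small $\delta$.

Finally, in the coordinates $(x,\zeta)$, the matrix $J$ has the form in Fact 1 with parameter $\varepsilon$, $A_1=J_x$ and $A_2=-DQ|_{\mathcal W_z}$. It is therefore split for small $\varepsilon$. Its number of positive eigenvalues equals the number of negative eigenvalues of $\nabla^2f(x^\star)$. Since there are finitely many stationary points, common thresholds exist. ∎

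### G. Proof of Lemma 7

Fix an equilibrium. The matrices $X:=\Phi'(\xi^\star)$ and $M'(\xi^\star)$ do not depend on the gains. Write $\mathcal D^{-1}=\Lambda+\tilde R$, where $\tilde R=\operatorname{blkdiag}(I_N\otimes R/\varepsilon,0)$ is fixed and the positive diagonal matrix $\Lambda$ parametrizes the gains. An eigenpair of $J$ satisfies
$$(X-\lambda\tilde R)v=\lambda\Lambda v,\qquad\lambda\ne0.\tag{14}$$

Assumption 5(a) holds on an open set of $\Lambda$. Cover this set by countably many balls on which each eigenvalue $\lambda(\Lambda)$ and a unit eigenvector $v(\Lambda)$ are analytic. Fix one ball and one eigenpair. Let $\mathcal I$ be the nonempty set of indices $l$ for which $v_l(\Lambda)$ is not identically zero.

Choose a point of the ball at which all $v_l$ with $l\in\mathcal I$ are nonzero, and vary only the corresponding entries of $\Lambda$. Equation (14) recovers these entries from $(\lambda,v)$. The map $\Lambda_{\mathcal I}\mapsto(\lambda,v_{\mathcal I})$ is thus locally injective, between manifolds of dimension $|\mathcal I|$. By invariance of domain, its image contains an open subset of the product of $\mathbb R$ and the unit sphere of $\mathbb R^{\mathcal I}$.

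For $l\notin\mathcal I$, row $l$ of (14) reads $((X-\lambda\tilde R)v)_l=0$ on this open set. Hence $X_{ll'}=\tilde R_{ll'}=0$ for all $l'\in\mathcal I$. Say that $l'$ *influences* $l$ if $X_{ll'}\ne0$ or $\tilde R_{ll'}\ne0$. Then $\mathcal I$ contains every index that one of its members influences.

Split $z_{ij}$ into halves $z^x_{ij}$ and $z^\nabla_{ij}$. From (2), the following influences are present.

- Both $z^x_{ij,c}$ and $z^\nabla_{ij,c}$ influence $x_{i,c}$. So $\mathcal I$ contains an $x$-entry.
- The entry $x_{i,c}$ influences $z^x_{ji,c}$, and through it $x_{j,c}$, for each neighbor $j$. It also influences $x_{i,c'}$, for $c'\ne c$, whenever $R$ or $\nabla^2f_i(x^\star)$ has a nonzero $(c',c)$ entry. By connectivity and Assumption 3, $\mathcal I$ contains all entries of $x$ and $z^x$.
- Since $\nabla^2f(x^\star)$ is nonsingular, for each $c$ some $\nabla^2f_i(x^\star)$ has a nonzero row $c$. So $\mathcal I$ contains some $z^\nabla_{ji,c}$.
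- The entry $z^\nabla_{ji,c}$ influences $z^\nabla_{i'j,c}$ for every $i'\in\mathcal N_j$. This includes $i'=i$, because $2\rho/(1+\rho d_j)\ne1$. By connectivity, $\mathcal I$ contains all entries of $z^\nabla$.

Thus $\mathcal I$ contains every index, and $v(\Lambda)$ covers an open subset of the unit sphere. For each nonzero linear functional $\ell$, the analytic function $\ell(v(\Lambda))$ is therefore not identically zero, and it vanishes only on a null set.

The rows of $M'(\xi^\star)$ in the block $(i,j)$ are linearly independent, because
$$\frac{\partial M_{ij}}{\partial z_{ij}}=\Big(\frac{2\rho}{1+\rho d_i}-1\Big)I_{2n}$$
is nonsingular. So $M_l'$ and $M_l'-rM_{l'}'$ are nonzero functionals, for rational $r$ and distinct $l,l'$ in one block. There are countably many of them, and Assumption 5(b) holds outside the union of their zero sets. ∎

## References

[1] G. Carnevale and N. Bastianello, "Modular distributed nonconvex learning with error feedback," arXiv:2503.14055, 2025.

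[2] G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, "ADMM-Tracking Gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142.

[3] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[4] H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi, "BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression," *NeurIPS*, 2022.

[5] S. A. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[6] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *COLT*, 2016.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, 2019.

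[8] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM Journal on Optimization*, 2020.

[9] D. Avdiukhin and G. Yaroslavtsev, "Escaping saddle points with compressed SGD," arXiv:2105.10090, 2021.

[10] S. Chen, Z. Li, and Y. Chi, "Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression," arXiv:2310.19059, 2023.

[11] Y. Bo and Y. Wang, "Quantization avoids saddle points in distributed optimization," *Proceedings of the National Academy of Sciences*, 2024.

[12] C. Chase, J. Serrano, and P. J. Ramadge, "Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems," *IEEE Transactions on Automatic Control*, 1993.

[13] C. Chicone, "Inertial and slow manifolds for delay equations with small delays," *Journal of Differential Equations*, 2003.

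[14] D. Aeyels, "Generic observability of differentiable systems," *SIAM Journal on Control and Optimization*, 1981.

[15] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, 1992.
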